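\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Dimension-free conditions for variance reduction by Latin hypercube sampling with dependence and application to Asian basket options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when Latin hypercube sampling with dependence (LHSD) estimates $\E[f(X_1,\dots,X_d)]$ more accurately than the Monte Carlo method. For locally Lipschitz integrands satisfying a growth condition, we ask whether the limit variance of LHSD is at most the Monte Carlo variance minus the variance of the additive function that LHSD removes. For a non-singular Gaussian vector, this bound holds for all directionally convex $f$ if and only if the correlations satisfy $\rho_{kl}\ge\rho_{kj}\rho_{jl}\ge0$. For an Archimedean frailty copula, it holds in all dimensions for all non-increasing supermodular $f$ if and only if the frailty satisfies an explicit ordering condition, which is met in the Clayton case. We also give a sufficient condition in terms of the log-density. In Black--Scholes models satisfying the correlation condition, we obtain an explicit variance reduction factor for Asian basket calls, valid for any number of assets and monitoring dates. For suitable copulas we also prove variance reduction in a variance gamma model.
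\end{abstract}

\section{Introduction}

This article is about a guarantee which Latin hypercube sampling (LHS) has for independent inputs and loses for dependent ones. LHS goes back to McKay, Beckman and Conover \cite{MBC}. Stein \cite{Stein} showed that it removes the additive part $Pf$ of a square integrable function $f$, so that its limit variance equals $\sigma^2_{MC}-\Var(Pf)$, where $\sigma^2_{MC}=\Var(f)$ is the variance of the Monte Carlo (MC) method. For inputs with a copula $C$ he proposed to arrange the strata according to the ranks of a sample from $C$. This is \emph{Latin hypercube sampling with dependence} (LHSD). It also removes an additive function $Pf$. However, $P$ is now an oblique projection, and the limit variance $\sigma^2_{LHSD}$ can exceed $\sigma^2_{MC}$ by an arbitrarily large factor.

For two inputs, conditions for $\sigma^2_{LHSD}\le\sigma^2_{MC}$ were found by Packham and Schmidt \cite{PS} and, in the language of empirical copulas, by Genest and Segers \cite{GS}. Multivariate versions are due to Aistleitner, Hofer and Tichy \cite{AHT} and to Genest, Mesfioui and Ne\v{s}lehov\'a \cite{GMN}. These results rest on a pointwise comparison of two covariance functions, which gives a variance inequality for positive mixtures of orthant indicators. The payoff of a basket option on three or more assets is not such a mixture, and in general it is not even of bounded Hardy--Krause variation \cite{Owen}. Moreover, for $d\ge3$ the copula conditions of \cite{AHT} exclude the Clayton copulas and the Gaussian copulas with positive correlations (Remark \ref{old}). As far as we know, no theorem guarantees the gains for basket options with dependent assets that the simulations in \cite{PS,AHT} suggest.

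Our aim is to prove such a theorem. We establish the stronger inequality
\begin{equation}\label{S}
\sigma^2_{LHSD}\le\sigma^2_{MC}-\Var(Pf),\tag{S}
\end{equation}
which we call \emph{Stein's bound}, since it is an equality for independent inputs. The integrands are locally Lipschitz and satisfy a growth condition (Definition \ref{adm}). Variances are limit variances as the sample size tends to infinity, and the dimension is fixed but arbitrary. We characterise the non-singular Gaussian vectors for which \eqref{S} holds for all directionally convex integrands (Theorem \ref{gauss}). We also characterise the Archimedean frailty copulas for which it holds, in all dimensions, for all non-increasing supermodular integrands (Theorem \ref{arch}). For mixtures of orthant indicators the latter result may overlap with \cite{GMN}, and we claim no priority in that case. Theorem \ref{dens} treats a class of log-concave densities. Both characterisations concern \eqref{S}; for the weaker inequality $\sigma^2_{LHSD}\le\sigma^2_{MC}$ we only show that our conditions are sufficient. Remarks \ref{ex1} and \ref{ex2} show that positive dependence alone is not sufficient.

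These classes contain the payoffs of Asian basket options. Consider, for instance, a Black--Scholes model with non-singular one-factor correlations, non-negative loadings, volatilities up to $20\%$ and a maturity of one year. There LHSD at least halves the limit variance of every Asian basket call whose exercise probability is at least $1/2$, however many assets and dates are involved.

Section 2 describes the estimator and the classes of integrands. Section 3 identifies the limit variance and contains the main theorems. Section 4 applies them to the Black--Scholes model and to the variance gamma model of \cite{AHT}.

\section{Preliminaries}

We first fix the notation and collect some facts about supermodular functions.

\subsection{Latin hypercube sampling with dependence}

Let $U=(U_1,\dots,U_d)$ have uniform margins and an absolutely continuous copula $C$. Take independent copies $U^{(1)},\dots,U^{(n)}$, and let $R^{(i)}_j$ be the rank of $U^{(i)}_j$ among $U^{(1)}_j,\dots,U^{(n)}_j$. The LHSD estimator of $\E[f(U)]$ is
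\[
I_n(f)=\frac1n\sum_{i=1}^nf(V^{(i)}),\qquad V^{(i)}_j=\frac{R^{(i)}_j-1+\eta^{(i)}_j}{n}.
\]
The offsets $\eta^{(i)}_j$ are either all equal to $1/2$, or i.i.d.\ uniform on $(0,1)$ and independent of the sample.

We often use coordinates $X_j=Q_j(U_j)$, where $Q_j$ is a $C^1$ diffeomorphism of $(0,1)$ onto an interval. We then keep the same letter for a function of $u$ and for the corresponding function of $x$.

\subsection{Supermodular and directionally convex functions}

\begin{definition}
A function $f$ on a product of open intervals is \emph{supermodular} if, for all $j$ and $\varepsilon>0$, the increment $f(x+\varepsilon e_j)-f(x)$ is non-decreasing in every $x_k$ with $k\ne j$. It is \emph{directionally convex} if this increment is non-decreasing in $x_j$ as well.
\end{definition}

For locally Lipschitz $f$ we use the version $\partial_jf(x)=\limsup_{N\to\infty}N(f(x+e_j/N)-f(x))$ of the partial derivative. It is defined everywhere and inherits the monotonicity of the increments.

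The following facts are standard, see \cite{MS}. Both classes are closed under sums and mixtures. If $\varphi$ is convex and the $\chi_j$ are all non-decreasing or all non-increasing, then $\varphi(\sum_j\chi_j(x_j))$ is supermodular. The class of non-decreasing directionally convex functions contains the linear forms with non-negative coefficients. It is preserved when a non-decreasing convex function is applied to the value or to a coordinate.

\section{Limit variance and variance reduction}

In this section we express $\sigma^2_{LHSD}$ by first derivatives of $f$ and then compare it with $\sigma^2_{MC}$. Put $q(u)=u(1-u)$ and $\ell(u)=\log(u/(1-u))$.

\begin{definition}[Admissible integrand]\label{adm}
A locally Lipschitz function $f:(0,1)^d\to\R$ is \emph{admissible} if there is a function $M>0$ such that $\log M$ is a Lipschitz function of $(\ell(u_1),\dots,\ell(u_d))$, $\E[M(U)^p]<\infty$ for some $p>2$, and
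\[
|f(u)|\le M(u),\qquad q(u_j)\,|\partial_jf(u)|\le M(u)\qquad\text{for all }u\text{ and }j.
\]
For such $f$ we define
\begin{equation}\label{P}
Pf=\sum_{j=1}^dh_j(U_j),\qquad h_j'(x)=\E[\partial_jf(U)\mid U_j=x],\quad \E[h_j(U_j)]=0,\qquad f^\circ=f-Pf.
\end{equation}
\end{definition}

By the chain rule, \eqref{P} has the same form in the coordinates $X_j$. If $g$ depends on one coordinate only, then $Pg=g-\E g$. The $h_j$ are known in statistical learning as accumulated local effects \cite{AZ}.

Admissibility is easy to check in our examples. If $F$ is a gamma distribution function, or has a positive log-concave density on $\R$, then $F(1-F)/F'$ is bounded, so $F^{-1}(u)$ is a Lipschitz function of $\ell(u)$. For such margins it suffices to bound $|f(x)|+|\nabla f(x)|$ by a function in $L^p$, $p>2$, whose logarithm is Lipschitz in $x$.

The next proposition is classical for smooth integrands, see \cite{RSZ,RWZ}. We adapt the usual argument because option payoffs have kinks.

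\begin{proposition}\label{clt}
If $f$ is admissible, then $h_j\in L^2(0,1)$ for all $j$, and
\[
\sqrt n\,\bigl(I_n(f)-\E[f(U)]\bigr)\xrightarrow{\mathcal D}N(0,\sigma^2_{LHSD}),\qquad \sigma^2_{LHSD}=\Var(f^\circ).
\]
\end{proposition}

\begin{proof}
By H\"older's inequality there is $\gamma\in(0,1/2)$ such that $b(u)=\max_jq(u_j)^{-1/2-\gamma}$ satisfies $\E[M(U)b(U)]<\infty$. For a Borel function $a$ put
\[
\|a\|_j=\E\bigl[|a(U)|\,q(U_j)^{1/2-\gamma}\bigr],\qquad h_j[a](x)=\E\bigl[a(U)(U_j-\ind{x\le U_j})\bigr].
\]
Minkowski's inequality gives $\|h_j[a]\|_{L^2(0,1)}\le\|a\|_j$. Moreover $\|\partial_jf\|_j<\infty$ and $h_j=h_j[\partial_jf]$.

For $n$ independent uniform variables with empirical distribution function $F_n$ and order statistics $U_{r:n}$, both $\sup_u\sqrt n|F_n(u)-u|/q(u)^{1/2-\gamma}$ and $\max_r|\log(nU_{r:n}/r)|$ are bounded in probability \cite[Chapters 10 and 11]{SW}. Apply this to $U_j$ and to $1-U_j$. It follows that the event $\Omega_{n,L}$ on which
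\[
|\ell(V_j^{(i)})-\ell(U_j^{(i)})|\le L,\qquad |V_j^{(i)}-U_j^{(i)}|\le Ln^{-1/2}q(U_j^{(i)})^{1/2-\gamma}\qquad\text{for all }i,j
\]
has probability tending to one as $L\to\infty$, uniformly in $n$.

Fix $L$ and let $\delta(u,v)=\max_j|v_j-u_j|/q(u_j)$. Let $\omega(u,\varepsilon)$ be the supremum of
\[
|f(v)-f(u)-\nabla f(u)\cdot(v-u)|\,/\,\delta(u,v)
\]
over all $v$ with $0<\delta(u,v)\le\varepsilon$ and $\max_j|\ell(v_j)-\ell(u_j)|\le L$. On the box defined by the last condition, $M$ and $q$ vary by bounded factors. Hence $\omega(u,\varepsilon)\le c_LM(u)$. By Rademacher's theorem, $\omega(U,\varepsilon)\to0$ almost surely as $\varepsilon\to0$. Therefore
\begin{align*}
&\E\Bigl[\mathbf 1_{\Omega_{n,L}}\frac1{\sqrt n}\sum_i\bigl|f(V^{(i)})-f(U^{(i)})-\nabla f(U^{(i)})\cdot(V^{(i)}-U^{(i)})\bigr|\Bigr]\\
&\qquad\le L\,\E\bigl[b(U)\,\omega(U,Ln^{-1/2}b(U))\bigr]\longrightarrow0
\end{align*}
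by dominated convergence. It remains to show, for $a=\partial_jf$, that
\begin{equation}\label{lin}
\frac1{\sqrt n}\sum_ia(U^{(i)})(V_j^{(i)}-U_j^{(i)})+\frac1{\sqrt n}\sum_ih_j[a](U_j^{(i)})\xrightarrow{\Prob}0.
\end{equation}
If $a$ is bounded, the first term is $n^{-3/2}\sum_{i,k}a(U^{(i)})(\ind{U_j^{(k)}\le U_j^{(i)}}-U_j^{(i)})+O(n^{-1/2})$, and \eqref{lin} is Hoeffding's projection of this $V$-statistic. For any $a$, the left-hand side of \eqref{lin} has $L^1$-norm at most $(L+1)\|a\|_j$ on $\Omega_{n,L}$. Truncation now gives \eqref{lin} for $a=\partial_jf$. Thus $\sqrt n\,I_n(f)=n^{-1/2}\sum_if^\circ(U^{(i)})+o_{\Prob}(1)$, and the ordinary central limit theorem applies.
\end{proof}

Since $\sigma^2_{MC}=\Var(f^\circ)+\Var(Pf)+2\Cov(f^\circ,Pf)$, we have
\begin{equation}\label{equiv}
\eqref{S}\quad\Longleftrightarrow\quad\Cov(f^\circ,Pf)\ge0.
\end{equation}

\begin{lemma}\label{red}
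Let $f$ be admissible.
\begin{enumerate}
\item[(a)] Let $g$ be an admissible function of one coordinate. If \eqref{S} holds for $f+\lambda g$ for all $\lambda>0$, then $\Cov(f^\circ,g)\ge0$.
\item[(b)] Let $U$ consist of independent blocks, and let $f_a$ be the conditional expectation of $f$ given the $a$-th block. Then every $f_a$ is admissible, and \eqref{S} holds for $f$ if it holds for every $f_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), \eqref{equiv} reads $\Cov(f^\circ,Pf)+\lambda\Cov(f^\circ,g)\ge0$, and we let $\lambda\to\infty$. In (b), integrating $M$ over the other blocks gives a majorant for $f_a$ and justifies differentiation under the integral. Hence $Pf=\sum_aPf_a$ and $\Cov(f^\circ,Pf)=\sum_a\Cov(f_a^\circ,Pf_a)$.
\end{proof}

The three main proofs follow one plan. We represent the covariance of $f^\circ$ with a function of one coordinate as a weighted integral of $\nabla f^\circ$. By \eqref{P},
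\begin{equation}\label{cent}
\partial_jf^\circ=\partial_jf-\E[\partial_jf\mid X_j],
\end{equation}
so only the dependence of $\partial_jf$ on the \emph{other} coordinates matters. Supermodularity makes this dependence monotone. The contribution of each pair of coordinates is then non-negative, which is why the dimension plays no role.

\begin{theorem}\label{gauss}
Let $X$ be a Gaussian vector with standard normal components and non-singular correlation matrix $\Sigma=(\rho_{jk})$. Then \eqref{S} holds for every admissible directionally convex function $f$ of $X$ if and only if
\begin{equation}\label{G}
\rho_{kl}\ge\rho_{kj}\,\rho_{jl}\ge0\qquad\text{for all }j,k,l.\tag{G}
\end{equation}
In this case every such $f$ satisfies, with $\Delta=\E[\nabla f(X)]$,
\begin{equation}\label{delta}
\sigma^2_{LHSD}\le\sigma^2_{MC}-\Delta^{\top}\Sigma\Delta.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{G}. Taking $j=l$ shows that all correlations are non-negative. Admissibility gives $|\partial_jf(x)|\le c(1+|x_j|)M$, so $\nabla f$ and the $h_k'$ are square integrable. We can write $X=\Sigma e_kX_k+\xi$ with $\xi$ independent of $X_k$. Hence $h_k'(x)=\E[\partial_kf(\Sigma e_kx+\xi)]$ is non-decreasing, and so is
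\[
\tau_k(x)=\int_0^1\E\bigl[h_k'(tx+\sqrt{1-t^2}\,Z)\bigr]\,dt,\qquad Z\sim N(0,1).
\]
We use the Gaussian covariance identity \cite{HPS}: if $g_1,g_2$ and their gradients are square integrable and $X'$ is an independent copy of $X$, then
\[
\Cov(g_1(X),g_2(X))=\int_0^1\E\bigl[\nabla g_1(X)^\top\Sigma\,\nabla g_2(tX+\sqrt{1-t^2}X')\bigr]dt.
\]
Together with \eqref{cent} it yields
\begin{equation}\label{key}
\Cov(f^\circ,Pf)=\sum_{j,k}\rho_{jk}\E[\partial_jf^\circ(X)\,\tau_k(X_k)]
=\sum_{j\ne k}\rho_{jk}\E\bigl[\Cov(\partial_jf(X),\tau_k(X_k)\mid X_j)\bigr].
\end{equation}
For $j\ne k$, linear regression gives $X=\alpha X_j+\beta X_k+\xi'$, where $\xi'$ is independent of $(X_j,X_k)$ and
\[
\beta_l=\frac{\rho_{kl}-\rho_{kj}\rho_{jl}}{1-\rho_{jk}^2}\ge0\qquad\text{for all }l.
\]
Thus $\E[\partial_jf(X)\mid X_j,X_k]$ is non-decreasing in $X_k$. Two non-decreasing functions of one random variable have non-negative covariance. So every term in \eqref{key} is non-negative, and \eqref{S} follows. Since $\E[\nabla Pf]=\Delta$, the orthogonal projection of $Pf$ onto the linear functions is $\Delta^\top X$. This gives $\Var(Pf)\ge\Delta^\top\Sigma\Delta$ and proves \eqref{delta}.

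For the converse fix $j\ne l$, any $k$, and $\theta>0$. Put $b=1+\rho_{jl}>0$ and
\[
f(x)=e^{x_j+x_l-b},\qquad g(x)=e^{\theta x_k-\theta^2/2}.
\]
Then $h_j(x)=h_l(x)=(e^{bx-b^2/2}-1)/b$, and the other components of $Pf$ vanish. The functions $f+\lambda g$ are admissible and directionally convex. Lemma \ref{red}(a) gives
\[
0\le\Cov(f^\circ,g)=e^{\theta(\rho_{jk}+\rho_{lk})}-1-\frac1b\bigl(e^{\theta b\rho_{jk}}+e^{\theta b\rho_{lk}}-2\bigr).
\]
Let $\theta\to\infty$. If $\rho_{jl}<0$, the choice $k=j$ makes the right-hand side $(1-1/b)e^{\theta b}+O(1)$, which tends to $-\infty$. So all correlations are non-negative. If $\rho_{kl}<\rho_{kj}\rho_{jl}$, then $b\rho_{jk}>\rho_{jk}+\rho_{lk}\ge0$, and again the right-hand side tends to $-\infty$. This proves \eqref{G}.
\end{proof}

\begin{rem}\label{exG}
Condition \eqref{G} says that $-\log\rho_{jk}$ is a metric with values in $[0,\infty]$. Such matrices are the path product matrices of Johnson and Smith \cite{JS}. They include the one-factor matrices $\rho_{jk}=b_jb_k$ ($j\neq k$, $0\le b_j<1$), and all correlation matrices whose inverse has non-positive off-diagonal entries. The class is closed under Kronecker products. By \eqref{delta}, LHSD is then at least as good as MC with the optimal linear control variate, whose coefficients it does not need to know.
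\end{rem}

\begin{rem}\label{ex1}
Non-negative correlations alone do not even give $\sigma^2_{LHSD}\le\sigma^2_{MC}$. Let $Z,Y_a,Y_a'$, $1\le a\le N$, be independent standard normal variables, and put $X_a=(Z+Y_a+Y_a')/\sqrt3$. Consider the directionally convex function $f=\sum_aX_aY_a$ of the $2N$ inputs $X_a,Y_a$. Here $\sigma^2_{MC}=4N/3$ and $Pf=\sum_a(X_a^2+Y_a^2-2)/(2\sqrt3)$. Therefore
\[
\sigma^2_{LHSD}\ge\Var(\E[f^\circ\mid Z])=\frac{N^2}{54}=\frac N{72}\,\sigma^2_{MC}.
\]
\end{rem}

The next result is not tied to a parametric family. Its proof uses the diffusion approach to correlation inequalities \cite{HP}, and its third-order condition resembles the one in the GHS inequality \cite{EMN}.

\begin{theorem}\label{dens}
Let $X$ have density $e^{-H}$ on $\R^d$, where $H\in C^3$ and $c_0I\le\nabla^2H\le c_1I$ for some $c_0,c_1>0$. Assume that
\[
\partial_j\partial_kH\le0\quad\text{for }j\ne k,\qquad\partial_j\partial_k\partial_lH\le0\quad\text{for all }j,k,l.
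\]
Then \eqref{S} holds for every non-decreasing directionally convex $f$ with $|f(x)|\le ce^{c|x|}$ for some $c$.
\end{theorem}

\begin{proof}
By convexity in each variable, $f$ is locally Lipschitz and $\nabla f$ grows at most exponentially. The margins of $X$ are log-concave and have all exponential moments, so $f$ is admissible.

The density is log-supermodular. By \cite[Section 4]{KR}, this has two consequences for non-decreasing functions of $X$: their conditional expectations given $X_j$ are non-decreasing, and their conditional covariances given $X_j$ are non-negative. In particular $h_k$ is non-decreasing and convex. Truncating $h_k'$ and smoothing, we can approximate $h_k(X_k)$ in $L^2$ by $g(X_k)$, with $g$ smooth, non-decreasing, convex and Lipschitz. By \eqref{equiv} it suffices to prove $\Cov(f^\circ,g(X_k))\ge0$ for such $g$.

Let $Y_t=Y_t(x)$ solve $dY_t=-\nabla H(Y_t)\,dt+\sqrt2\,dB_t$ with $Y_0=x$. The derivatives $J^j_t=\partial_jY_t$ and $J^{jl}_t=\partial_j\partial_lY_t$ with respect to $x$ satisfy $J_0^j=e_j$, $J_0^{jl}=0$ and
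\[
\dot J^j_t=-\nabla^2H(Y_t)J^j_t,\qquad \dot J^{jl}_t=-\nabla^2H(Y_t)J^{jl}_t-\nabla^3H(Y_t)[J_t^j,J_t^l].
\]
The off-diagonal entries of $-\nabla^2H$ are non-negative, so $J_t^j\ge0$ componentwise. The forcing term in the second equation is then non-negative, and so $J^{jl}_t\ge0$. Also $|J^j_t|\le e^{-c_0t}$. Put $g_t(x)=\E[g(Y_{t,k}(x))]$. Then $\partial_jg_t=\E[g'(Y_{t,k})J^j_{t,k}]$ is non-decreasing in $x$, because both factors are non-negative and non-decreasing. The diffusion is reversible and ergodic for the law of $X$. Its covariance representation \cite{BGL} and \eqref{cent} give
\[
\Cov(f^\circ,g(X_k))=\int_0^\infty\E[\nabla f^\circ\cdot\nabla g_t]\,dt=\sum_j\int_0^\infty\E\bigl[\Cov(\partial_jf,\partial_jg_t\mid X_j)\bigr]dt\ge0.\qedhere
\]
\end{proof}

\begin{rem}
Let $\Phi$ be the standard normal distribution function. One has $-1<(\log\Phi)''<0<(\log\Phi)'''$, see \cite{Sam}. So Theorem \ref{dens} covers the skew-normal densities proportional to $e^{-x^\top Ax/2}\Phi(\alpha\cdot x)$, where $A$ is positive definite, $\alpha_j\ge0$, and $A_{jk}\le-\alpha_j\alpha_k$ for $j\ne k$.
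\end{rem}

For Archimedean copulas no convexity is needed, so the margins enter only through admissibility. Let $W>0$ be a non-degenerate random variable, the \emph{frailty}. Denote its distribution function by $F$, its mean by $\mu\le\infty$ and its Laplace transform by $\psi$. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $W$, and put
\[
X_j=E_j/W,\qquad U_j=\psi(X_j).
\]
Then $U$ has the copula $C_\psi(u)=\psi(\sum_j\psi^{-1}(u_j))$, see \cite{MO}. For $t>0$ let $W_t$ have the law of $W$ given $X_j=t$, which is proportional to $we^{-tw}\,dF(w)$. If $\mu<\infty$, let $W_t^*$ have a density on $(0,\infty)$ proportional to
\[
e^{-tw}z(w),\qquad z(w)=\E[(W-\mu)\ind{W>w}].
\]
These are exponential tilts of the size-biased law and of the zero-biased law \cite{GR} of $W$.

\begin{theorem}\label{arch}
Under the copula $C_\psi$, the bound \eqref{S} holds for every $d$ and every admissible, non-increasing and supermodular $f:(0,1)^d\to\R$ if and only if
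\begin{equation}\label{Z}
\mu<\infty\quad\text{and}\quad\Prob(W_t^*\le w)\ge\Prob(W_t\le w)\quad\text{for all }t,w>0.\tag{Z}
\end{equation}
The same is true for non-decreasing supermodular $f$ under the survival copula of $C_\psi$.
\end{theorem}

\begin{proof}
The last statement follows from the first by the reflection $u_j\mapsto1-u_j$. We work in the coordinates $X_j$, in which $f$ is non-decreasing and supermodular.

\emph{Step 1: a covariance formula.} Put
\[
a_j(w,t)=\E[\partial_jf(E_1/w,\dots,E_{j-1}/w,t,E_{j+1}/w,\dots,E_d/w)]\ge0.
\]
This function is non-increasing in $w$, and $h_j'(t)=\E[a_j(W_t,t)]$. For $s>0$ let $\Gamma_s(w)=\Cov(\ind{W\le w},e^{-sW})\ge0$. Conditioning on $W$ gives
\[
\Cov(f,\ind{X_k>s})=\Cov(\Lambda(W),e^{-sW})+\E[\Cov(f,\ind{X_k>s}\mid W)],
\]
where $\Lambda(w)=\E[f(E_1/w,\dots,E_d/w)]$. By monotonicity, $\Lambda$ is finite on an interval that contains $W$ almost surely. The chain rule along almost every ray and Tonelli's theorem show that $\Lambda$ is locally absolutely continuous there, with $-\Lambda'(w)=\sum_j\int_0^\infty a_j(w,t)\,te^{-wt}dt$. Similarly, $t\mapsto\E[f\mid W=w,X_k=t]$ has derivative $a_k(w,t)$. Writing these two functions as integrals of their derivatives, we obtain
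\begin{align*}
\Cov(f,\ind{X_k>s})={}&\sum_j\int_0^\infty\!\!\int_0^\infty a_j(w,t)\,te^{-wt}\,\Gamma_s(w)\,dw\,dt\\
&+\E\int_0^\infty a_k(W,t)\bigl(e^{-W\max(s,t)}-e^{-W(s+t)}\bigr)dt.
\end{align*}
All terms are non-negative, hence finite. The same formula holds for $Pf$, with $h_j'(t)$ in place of $a_j(w,t)$. Note that
\[
e^{-w\max(s,t)}-e^{-w(s+t)}=we^{-wt}\,\zeta_{s,t}(w),\qquad\zeta_{s,t}(w)=\int_{(s-t)^+}^se^{-wy}dy.
\]
Subtracting the two formulas gives
\begin{equation}\label{akey}
\begin{split}
\Cov(f^\circ,\ind{X_k>s})={}&\sum_j\int_0^\infty t\int_0^\infty\bigl(a_j(w,t)-\E[a_j(W_t,t)]\bigr)e^{-wt}\,\Gamma_s(w)\,dw\,dt\\
&+\int_0^\infty|\psi'(t)|\,\Cov\bigl(a_k(W_t,t),\zeta_{s,t}(W_t)\bigr)\,dt.
\end{split}
\end{equation}

\emph{Step 2: \eqref{Z} is sufficient.} The function $h_k$ is non-decreasing. Up to constants, it is therefore an $L^2$-limit of positive mixtures of the indicators $\ind{X_k>s}$. So it suffices to show that \eqref{akey} is non-negative. The last term is non-negative since $a_k(\cdot,t)$ and $\zeta_{s,t}$ are both non-increasing.

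For the other terms let $N(w,v)=\Cov(\ind{W\le w},\ind{W\le v})=F(\min(w,v))(1-F(\max(w,v)))$. Then
\begin{equation}\label{N}
\Gamma_s(w)=\int_0^\infty se^{-sv}N(w,v)\,dv,\qquad z(w)=\int_0^\infty N(w,v)\,dv.
\end{equation}
The kernel $N$ vanishes unless both arguments lie in the interval $\{0<F<1\}$. For $w<w'$ in this interval, the ratio $N(w',v)/N(w,v)$ is constant for $v\le w$, proportional to $F(v)/(1-F(v))$ on $[w,w']$, and constant for $v\ge w'$. It is thus non-decreasing in $v$, and the probability densities $N(w,\cdot)/z(w)$ increase stochastically with $w$. By \eqref{N}, $\Gamma_s/z$ is non-increasing.

It follows that the law with density proportional to $e^{-tw}\Gamma_s(w)$ is stochastically smaller than that of $W_t^*$. By \eqref{Z} it is also smaller than that of $W_t$. Since $a_j(\cdot,t)$ is non-increasing, the inner integrals in \eqref{akey} are non-negative.

\emph{Step 3: \eqref{Z} is necessary.} Let $\chi$ be smooth, non-decreasing and non-constant, with $\chi'$ compactly supported in $(0,\infty)$. Let $\varphi$ be smooth, non-decreasing and convex. In dimension $d+1$ take
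\[
f=\varphi\Bigl(\frac1d\sum_{j=1}^d\chi(X_j)\Bigr),\qquad k=d+1.
\]
Lemma \ref{red}(a), applied to smooth non-decreasing approximations of $\ind{X_k>s}$, shows that \eqref{akey} is non-negative. Here $a_k=0$. For $j\le d$, the law of large numbers shows that $d\,a_j(w,t)$ converges boundedly to $\chi'(t)\varphi'(\bar\chi(w))$ as $d\to\infty$. The function $\bar\chi(w)=\E[\chi(E_1/w)]$ is strictly decreasing.

Pass to this limit in \eqref{akey}. Next let $\varphi'$ tend to the indicator of $[\bar\chi(w_0),\infty)$, and then let $\chi'$ concentrate at a point $t$. Since the inner integral is continuous in $t$, we get
\begin{equation}\label{nec}
\int_0^\infty\bigl(\ind{w\le w_0}-\Prob(W_t\le w_0)\bigr)e^{-wt}\,\Gamma_s(w)\,dw\ge0\qquad\text{for all }s,t,w_0>0.
\end{equation}
The quotient
\[
\frac{\Gamma_s(w)}{1-\psi(s)}=F(w)-\frac{\E[(1-e^{-sW})\ind{W\le w}]}{1-\psi(s)}
\]
lies in $[0,1]$. As $s\to0$, it tends to $z(w)/\mu$ if $\mu<\infty$ and to $F(w)$ if $\mu=\infty$. In the first case \eqref{nec} gives \eqref{Z}.

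In the second case, the law with density proportional to $e^{-tw}F(w)$ is stochastically smaller than that of $W_t$. Comparing means gives $1/t-\psi'/\psi\le-\psi''/\psi'$, which says that $-t\psi'(t)/\psi(t)$ is non-increasing. This is impossible, since this function is positive and tends to $0$ as $t\to0$.
\end{proof}

\begin{rem}
Suppose that $W$ has finite mean and a density $p$ which is positive on an interval and zero elsewhere. Then \eqref{Z} holds if $z(w)/(wp(w))$ is non-increasing on this interval. For gamma frailties the ratio is constant, so \emph{every Clayton copula with positive parameter satisfies \eqref{Z}}. For beta frailties it is proportional to $1-w$.

Now let $p(w)$ be proportional to $w^{\alpha-1}e^{-w^\beta}$ with $\alpha>0$ and $\beta\ge1$. Then
\[
wp(w)=\Cov(\ind{W>w},\beta W^\beta)=\int_0^\infty\beta^2v^{\beta-1}N(w,v)\,dv,
\]
and the argument following \eqref{N} shows that \eqref{Z} holds. The Gumbel frailty has infinite mean and violates \eqref{Z}.
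\end{rem}

\begin{rem}\label{ex2}
For the Archimedean Ali--Mikhail--Haq, Frank and Joe copulas with positive dependence, $W$ takes values in $\{1,2,\dots\}$ and $0<\Prob(W=1)<1$. With $\chi$ as in Step 3 and $0<\varepsilon<\bar\chi(1)-\bar\chi(2)$, consider the basket payoff
\[
f=\Bigl(\frac1d\sum_{j=1}^d\chi(X_j)-\bar\chi(1)+\varepsilon\Bigr)^+.
\]
As $d\to\infty$, we have $f\to\varepsilon\ind{W=1}$ and $d\,h_j'(t)\to\chi'(t)\Prob(W_t=1)$, both boundedly. Conditioning on $W$ gives
\[
\liminf_{d\to\infty}\frac{\sigma^2_{LHSD}}{\sigma^2_{MC}}\ge\frac{\Var(\varepsilon\ind{W=1}-\Xi(W))}{\varepsilon^2\Var(\ind{W=1})},\qquad\Xi(w)=\int_0^\infty\chi'(t)\Prob(W_t=1)e^{-wt}dt.
\]
The function $\Xi$ is strictly decreasing and does not depend on $\varepsilon$. So the lower bound tends to infinity as $\varepsilon\to0$. These copulas have log-supermodular densities \cite{MSc}. Even this strong form of positive dependence therefore allows LHSD to be arbitrarily worse than MC for a basket option.
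\end{rem}

\begin{rem}\label{old}
The second condition of \cite[Theorem 3.3]{AHT}, in the form in which its proof uses it, is
\[
\sum_{i\ne j}\Prob(U_j\le u\mid U_i\le v_i)\le(d-2)u+\Prob(U_j\le u\mid U\le v).
\]
For Clayton copulas with positive parameter and Gaussian copulas with positive correlations, the left-hand side tends to $d-1$ as $v\to0$. So the condition fails when $d\ge3$ and $0<u<1$.
\end{rem}

\section{Application to option pricing}

We now turn to options on $d$ assets $S^1,\dots,S^d$, observed at times $0<t_1<\dots<t_m=T$. Let
\[
A=\sum_{j=1}^d\sum_{a=1}^mw_{ja}S^j_{t_a},
\]
where the weights $w_{ja}\ge0$ are not all zero. The Asian basket call and put with strike $K>0$ pay $(A-K)^+$ and $(K-A)^+$. We omit the discount factor, which does not affect variance ratios.

In the Black--Scholes model, $S^j_t=S^j_0\exp((r-\sigma_j^2/2)t+\sigma_jB^j_t)$ with $\sigma_j>0$, where the Brownian motions $B^j$ have a non-singular correlation matrix $\Sigma$. One can apply LHSD either to the $dm$ Brownian increments or to the $dm$ values $B^j_{t_a}$.

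\begin{theorem}\label{BS}
Suppose that $\Sigma$ satisfies \eqref{G}. Put $\pi=\Prob(A>K)$, $v=T\max_j\sigma_j^2$ and
\[
\kappa=\frac{e^v\,\Phi(\Phi^{-1}(\pi)+2\sqrt v)}{\pi^2}.
\]
Then for both implementations, and for all $d$ and $m$, the Asian basket call satisfies
\[
\sigma^2_{LHSD}\le\frac{\kappa-1}{\kappa+1}\,\sigma^2_{MC}.
\]
\end{theorem}

\begin{proof}
The correlation matrix of the inputs is the Kronecker product of $\Sigma$ with either the identity or the matrix $(e^{-|\log t_a-\log t_b|/2})_{a,b}$. In both cases it satisfies \eqref{G}, and the payoff $f$ is admissible and directionally convex. By \eqref{delta}, $\sigma^2_{LHSD}\le\sigma^2_{MC}-D$, where $D$ is the variance of the projection of $f$ onto the linear functions of the inputs. The number $D$ is the same in both implementations.

Let $Y$ be the vector of centred log-prices, indexed by $\alpha=(j,a)$. Its covariances satisfy $0\le c_{\alpha\beta}\le v$. Write $A=\sum_\alpha\nu_\alpha e^{Y_\alpha-c_{\alpha\alpha}/2}$ with $\nu_\alpha\ge0$. Regarded as a function of $Y$, the payoff has derivatives $\partial_\alpha f=\nu_\alpha e^{Y_\alpha-c_{\alpha\alpha}/2}\ind{A>K}$.

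Exponential tilting by $Y_\alpha$ shifts $Y$ by a non-negative vector. Hence $\E[\partial_\alpha f]\ge\nu_\alpha\pi$, and
\[
D=\sum_{\alpha,\beta}c_{\alpha\beta}\E[\partial_\alpha f]\E[\partial_\beta f]\ge\pi^2\sum_{\alpha,\beta}c_{\alpha\beta}\nu_\alpha\nu_\beta.
\]
The variable $Y_\alpha+Y_\beta$ has standard deviation at most $2\sqrt v$. By the Neyman--Pearson lemma, an event of probability $\pi$ has probability at most $\Phi(\Phi^{-1}(\pi)+2\sqrt v)$ after tilting by this variable. Therefore $\E[\partial_\alpha f\,\partial_\beta f]\le\kappa\pi^2\nu_\alpha\nu_\beta$, and
\[
D':=\sum_{\alpha,\beta}c_{\alpha\beta}\E[\partial_\alpha f\,\partial_\beta f]\le\kappa D.
\]
Let $f=\sum_kf_k$ be the Hermite decomposition. Then $D=\|f_1\|_2^2$ and $D'=\sum_kk\|f_k\|_2^2$. It follows that $\sigma^2_{MC}\le(D+D')/2\le(1+\kappa)D/2$. Thus $D\ge2\sigma^2_{MC}/(1+\kappa)$, which gives the claim.
\end{proof}

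\begin{rem}
The maximum of partial sums equals $x_1+(x_2+(x_3+\cdots)^+)^+$, so it is non-decreasing and directionally convex. Under \eqref{G}, with LHSD applied to the increments, \eqref{S} therefore also holds for calls on a positively weighted sum of the maxima $\max_aS^j_{t_a}$, and for lookback calls on a geometric basket. The lookback call on an arithmetic basket, which was simulated in \cite{AHT}, is not supermodular in general and is not covered by our results.
\end{rem}

In the variance gamma model of \cite{AHT}, $S^j_t=S^j_0\exp(b_jt+G^{+,j}_t-G^{-,j}_t)$ with constants $b_j$. The increments of $G^+$ and $G^-$ between monitoring dates form $2m$ independent vectors with gamma margins and copulas $C^+$ and $C^-$, respectively. LHSD is applied to these $2md$ variables. We assume that each gamma process $G^{+,j}$ has rate parameter greater than $2$, which is the condition for $S^j_T$ to have finite variance. We say that a copula is \emph{of type Z} if it is the independence copula or a copula $C_\psi$ satisfying \eqref{Z}, such as a Clayton copula with positive parameter.

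\begin{theorem}
In this model, \eqref{S} holds and $\sigma^2_{LHSD}<\sigma^2_{MC}$, for all $d$, $m$ and $K>0$, in the following cases.
\begin{enumerate}
\item[(a)] The option is an Asian basket call, $C^-$ is of type Z, and $C^+$ is either the survival copula of a copula of type Z or a non-singular Gaussian copula satisfying \eqref{G}.
\item[(b)] The option is an Asian basket put, $C^+$ is of type Z, and $C^-$ is the survival copula of a copula of type Z.
\end{enumerate}
\end{theorem}

\begin{proof}
The payoff and its gradient are bounded by a multiple of $1+\sum_j\exp(G^{+,j}_T)$, which lies in $L^p$ for some $p>2$. So the payoff is admissible, and by Lemma \ref{red}(b) we may treat the blocks separately. For a block with independent components, \eqref{S} is an equality.

As a function of one upward or downward block, $A$ has the form $A_0+\sum_jA_je^{\pm x_j}$ with $A_j\ge0$. Both payoffs are therefore supermodular in each block. The call is non-decreasing in the upward blocks and non-increasing in the downward blocks, and the put behaves in the opposite way. These properties survive averaging over the other blocks. So Theorem \ref{arch} applies to all Archimedean and survival Archimedean blocks in (a) and (b).

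In an upward block the call is also directionally convex. If $F$ is a gamma distribution function, then $F^{-1}\circ\Phi$ is convex, by van Zwet's convex ordering of the gamma family and its normal limit \cite{vZ}. Hence the call is directionally convex in the Gaussian coordinates, and Theorem \ref{gauss} applies to the Gaussian blocks. This proves \eqref{S}.

Finally, the payoff is non-constant and monotone in each variable, so some $h_j$ is non-constant. The copula has a positive density, and hence $\Var(Pf)>0$.
\end{proof}

\subsection{Numerical values}

Table \ref{tab} evaluates the bound of Theorem \ref{BS} for $T=1$ and volatilities of at most $20\%$. The entries are proved lower bounds and involve no simulation. Since $\Phi$ is log-concave, $\kappa$ increases with the strike, so the guaranteed gain decreases. The ratios simulated in \cite{PS,AHT} show the same pattern.

\begin{table}[h]
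\centering
\begin{tabular}{lrrrrrr}
\hline
exercise probability $\pi$ & 0.99 & 0.90 & 0.75 & 0.50 & 0.25 & 0.10\\
lower bound for $\sigma^2_{MC}/\sigma^2_{LHSD}$ & 35 & 9.8 & 4.3 & 2.1 & 1.3 & 1.1\\
\hline
\end{tabular}
\caption{Values of $(\kappa+1)/(\kappa-1)$ for $v=0.04$, rounded down. They apply to Asian basket calls in Black--Scholes models satisfying \eqref{G}, for any number of assets and dates.}
\label{tab}
\end{table}

\end{document}
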